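\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caG}{\mathcal{G}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\caR}{\mathcal{R}}
\newcommand{\caS}{\mathcal{S}}
\newcommand{\Wc}{W_{c}}
\newcommand{\Wno}{W_{\bar o}}
\newcommand{\Tio}{T_{\mathrm{io}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dimv}{\underline{dim}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
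\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bf Fast Structured Kalman Decompositions for Low-Width and Self-Adjoint Networks, and Semistability in Arbitrary Quivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murota and Soma defined a Kalman-type decomposition of networked linear time-invariant systems and computed it with $O(\nu\mu d^4)$ arithmetic operations.
Here $\nu$ counts the subsystems, $\mu$ counts the subsystems and links together, and $d$ bounds the local state, input, and output dimensions.
A standard technique lowers this to $O(\mu d^3)$.
We give Las Vegas algorithms that use $\mu d^\omega$ expected arithmetic operations, up to polylogarithmic factors, for two classes of networks with feedback, where $\omega>2$ is a feasible exponent of matrix multiplication.
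In the first class, the matrices are arbitrary, and the network has bounded directed treewidth and is supplied with a suitable separator tree.
In the second, the topology is arbitrary, and the algebra generated by the real local and interconnection matrices is closed under transposition.
We also remove all conditions on cycles and on signs from the semistability theorem of Murota and Soma.
For every quiver, $\sigma$-semistability of a rational representation is decidable deterministically in time polynomial in the input size and $\max_i|\sigma(i)|$.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Kalman decomposition divides the state space of a linear time-invariant (LTI) system into four parts, according to what can be controlled and what can be observed.
If the system is a network of subsystems, the required change of coordinates usually mixes the states of different subsystems.
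Murota and Soma~\cite{MS26}, building on Bader~\cite{Bad08}, avoided this by treating the network as a quiver representation.
They defined a controllable subrepresentation, an unobservable subrepresentation, and a Kalman-type decomposition that changes coordinates only inside each subsystem.

They proved two algorithmic theorems.
Let $\nu$ be the number of subsystems, let $\mu$ be $\nu$ plus the number of links, and suppose in this introduction that all local state, input, and output dimensions are at most $d$.
The first theorem computes the three objects above with $O(\nu\mu d^4)$ operations~\cite[Theorem~3.18]{MS26}.
The second decides $\sigma$-semistability when the only cycles of the quiver are self-loops, at most one per vertex, and $\sigma$ has one strict sign on all vertices with a self-loop~\cite[Theorem~4.1]{MS26}.

Processing each new vector only once reduces the first bound to $O(\mu d^3)$, so this is the bound to beat.
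The natural target is $\mu d^\omega$, the price of one matrix product per link.
The obstacle is feedback.
A local subspace may gain a single dimension each time information returns to it, so a link may be used for $d$ matrix--vector products, each depending on the previous one.
For a single system, repeated squaring removes this dependence.
Squaring the matrix of a network, however, destroys its sparsity: already for a ring, the powers have $\nu^2d^2$ entries.

We therefore look for ways of accelerating the iteration that keep the network sparse.

\subsection{Our contributions}
We reach the target, up to polylogarithmic factors, under either a condition on the topology or a condition on the matrices.
Table~\ref{tab:bounds} lists the bounds.
Both algorithms always return the correct answer on their class of inputs, and the bounds are on the expected number of arithmetic operations.

\begin{table}[ht]
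\centering
\begin{tabular}{lll}
\hline
Result & Assumption & Operations\\
\hline
\cite[Theorem~3.18]{MS26} & none & $O(\nu\mu d^4)$\\
Proposition~\ref{prop:spin} (standard) & none & $O(\mu d^3)$\\
Corollary~\ref{cor:tw}(1) & bounded treewidth & $O(\mu d^\omega\log^6(\nu d))$\\
Corollary~\ref{cor:tw}(2) & bounded directed treewidth, tree given & $O(\mu d^\omega\log^6(\nu d))$\\
Theorem~\ref{thm:sa} & self-adjoint, any topology & $O(\mu d^\omega\log^4 d)$\\
\hline
\end{tabular}
\caption{Cost of the Kalman-type decomposition. The last three rows are randomized.\label{tab:bounds}}
\end{table}

\paragraph{Networks of small width.}
Our first algorithm takes a tree of directed separators, which fixes an order for sweeping through the links.
It inserts shortcut links, all incident to separators, with which one sweep reproduces a given combination of two consecutive sweeps.
After polylogarithmically many such steps with random combinations, logarithmically many sweeps suffice.
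Theorem~\ref{thm:width} gives the bound for any separator tree and any dimension vector.
For example, on a bidirectional ring or tree with arbitrary matrices, the cost drops from $\nu^2d^4$ to nearly $\nu d^\omega$.

\paragraph{Self-adjoint networks.}
Our second algorithm applies to every topology, including expanders.
It requires the algebra generated by the system to be closed under transposition.
This holds for symmetric or skew-symmetric local dynamics with reciprocal couplings, and in particular for matrix-weighted Laplacians of undirected graphs.
Each round splits the subsystems and solves some direct summands outright, so that the largest local dimension falls by a constant factor.
The resulting bound is linear in the size of the network.

\paragraph{Semistability in arbitrary quivers.}
Theorem~\ref{thm:ss} extends \cite[Theorem~4.1]{MS26} to all quivers and all integer weights, and also decides semistability for marked quivers.
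As in that theorem, the algorithm is deterministic and its running time is polynomial in the input size and $\max_i|\sigma(i)|$.
The proof is a short reduction to the acyclic case.

\paragraph{What remains open.}
We do not obtain $\mu d^\omega$ for all networks.
For a large sparse network that has no small separators and is not self-adjoint, our best bound is $O(\mu d^3)$.
We also make no claim about the bit complexity or numerical stability of the two randomized algorithms.

\subsection{Related work}
For one $d\times d$ matrix, Keller-Gehrig~\cite{KG85} computes Krylov spaces with $O(d^\omega\log d)$ operations.
Neiger, Pernet, and Villard~\cite{NPV24} improved this to $O(d^\omega\log\log d)$ and applied it to the ordinary Kalman decomposition.
Running these algorithms in topological order handles networks without feedback.
Neiger and Schost~\cite{NS20} treat several commuting matrices.
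The cubic method for noncommuting matrices is known as spinning~\cite{Par84}, and it is also the standard method for weighted automata; see Kiefer~\cite{Kie20} for its history.
For the two classes studied here, we know of no earlier bound that is both subcubic in $d$ and nearly linear in $\mu$.

Several of our tools come from other areas.
Lemma~\ref{lem:conc} is a form of rank concentration after a generic shift, an idea from polynomial identity testing~\cite{ASS13,FSS13,AFGS17}; we prove the version that we need.
Ordered passes over the arcs, and shortcuts through separators, are used for path problems by Tarjan~\cite{Tar81} and Cohen~\cite{Coh96}.
Shortening all words by adding a few generators is analogous to the reachability lemma of Babai and Szemer\'edi~\cite{BS84}.
Splitting vertices along orthogonal subspaces goes back to Littlewood~\cite{Lit53} and Sergeichuk~\cite{Ser98}; see also the block-diagonalization of matrix $*$-algebras in~\cite{MKKK10}.
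The new steps are Lemmas~\ref{lem:shortcut} and~\ref{lem:round}.

Semistability for acyclic quivers reduces to noncommutative rank through the paths from positive to negative vertices~\cite{DM17,Hus21}.
Iwamasa, Oki, and Soma~\cite{IOS25} made this efficient even when there are exponentially many paths, and we use their algorithm as a black box.

\paragraph{Organization of this paper.}
Section~\ref{sec:pre} fixes the notation and the model of computation.
Section~\ref{sec:main} develops the two algorithms for the Kalman-type decomposition.
Section~\ref{sec:ss} treats semistability.

\section{Preliminaries on quiver representations}\label{sec:pre}
Let $\F$ be $\R$ or $\C$.
A quiver $Q=(Q_0,Q_1)$ may have loops and parallel arcs, and an arc $a$ goes from $ta$ to $ha$.
A representation $V$ consists of spaces $V(i)=\F^{\alpha(i)}$ and linear maps $V(a)\colon V(ta)\to V(ha)$.
We discard vertices of dimension zero and write
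\[
\alpha(R)=\sum_{i\in R}\alpha(i),\qquad n=\alpha(Q_0),\qquad d=\max_i\alpha(i),\qquad \nu=|Q_0|,\qquad \mu=|Q_1|.
\]
A subrepresentation $W$ is a family of subspaces $W(i)\le V(i)$ with $V(a)W(ta)\le W(ha)$ for all $a$.

Identify $\bigoplus_iV(i)$ with $\F^n$, and let $e_i$ be the coordinate projection onto $V(i)$.
We regard a map between sums of the $V(i)$ as an $n\times n$ matrix by padding it with zeros.
A family $U(i)\le V(i)$ is identified with its direct sum and called a \emph{graded subspace}.
A product of linear spaces means the span of the products of their elements.
For $J\subseteq Q_1$, put
\[
\caL(J)=\spn\bigl(\{e_i\mid i\in Q_0\}\cup\{V(a)\mid a\in J\}\bigr),
\]
and let $\caA$ be the algebra generated by $\caL(Q_1)$.
The subrepresentations are exactly the $\caA$-invariant subspaces of $\F^n$.
Hence $\caA U$ is the smallest subrepresentation containing $U$.
The \emph{generation problem} asks for bases of the spaces $(\caA U)(i)$, given bases for a graded subspace $U$.
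Since $I\in\caL(Q_1)$, the chains $\caL(Q_1)^t$ and $\caL(Q_1)^tU$ increase strictly until they become constant. Thus
\begin{equation}\label{eq:length}
\caL(Q_1)^{n^2}=\caA,\qquad \caL(Q_1)^nU=\caA U.
\end{equation}

For $\sigma\colon Q_0\to\Z$, let $\sigma(\dimv W)=\sum_i\sigma(i)\dim W(i)$.
By King's criterion~\cite{Kin94}, $V$ is $\sigma$-semistable exactly when $\sigma(\dimv V)=0$ and no subrepresentation has positive weight.
See \cite[Appendix~A]{MS26} for the real case.

In Section~\ref{sec:main}, field operations, zero tests, index operations, and draws of polynomially bounded random integers have unit cost.
Fix $\omega\in(2,3]$ such that $p\times p$ matrices can be multiplied with $O(p^\omega)$ operations; one may take $\omega=2.372$~\cite{ADV25}.
We use the following standard facts~\cite{IMH82,KG85}.
Inverses, kernels, sums, and intersections in dimension $p$ cost $O(p^\omega)$.
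For a $p\times q$ matrix, left multiplication by a $p\times p$ matrix costs $O(p^{\omega-1}(p+q))$.
So does finding its column rank profile, that is, the lexicographically first basis among its columns.
In complexity bounds, $\log t$ stands for $\max\{1,\log_2t\}$.

\section{Fast algorithms for networked LTI systems}\label{sec:main}
Section~\ref{subsec:lti} reduces the Kalman-type decomposition to the generation problem.
Sections~\ref{subsec:tree} and~\ref{subsec:shortcut} introduce sweeps and shortcuts, and Section~\ref{subsec:alg} combines them into an algorithm for networks of small width.
Section~\ref{subsec:sa} deals with self-adjoint networks.

\subsection{Preliminaries on networked LTI systems}\label{subsec:lti}
A networked LTI system on a quiver $N=(N_0,N_1)$ is given by real matrices and the equations
\[
\dot{\mathbf x}_i=A(i)\mathbf x_i+\sum_{a\in N_1:\,ha=i}V(a)\mathbf x_{ta}+B(i)\mathbf u_i,
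\qquad \mathbf y_i=C(i)\mathbf x_i\qquad(i\in N_0).
\]
The vectors $\mathbf x_i,\mathbf u_i,\mathbf y_i$ have dimensions $\alpha(i),m(i),p(i)$, and the last two may be zero.
Let $Q$ be $N$ with a loop carrying $A(i)$ at each vertex $i$, and let $V$ be the resulting representation.
Unlike \cite{MS26}, we do not add vertices for inputs and outputs.
Throughout this section, every vertex has at least one loop.

The \emph{controllable subrepresentation} $\Wc$ is the smallest subrepresentation with $\im B(i)\le\Wc(i)$ for all $i$.
The \emph{unobservable subrepresentation} $\Wno$ is the largest one with $\Wno(i)\le\ker C(i)$ for all $i$.
The system is network-respecting controllable if $\Wc=V$, and network-respecting observable if $\Wno=0$.
At each vertex, take a basis of $\Wc(i)\cap\Wno(i)$, extend it to $\Wc(i)$ and to $\Wno(i)$, and complete the union to a basis of $V(i)$.
The \emph{Kalman-type decomposition} consists of these bases and all system matrices written in them~\cite[Theorem~3.15]{MS26}.
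In particular, it includes $\Wc$ and $\Wno$.

We measure costs by
\[
T_\theta=\sum_{a\in Q_1}\alpha(ha)\alpha(ta)\max\{\alpha(ha),\alpha(ta)\}^{\theta-2},
\qquad
\Tio=\sum_{i\in Q_0}\alpha(i)^{\omega-1}\bigl(m(i)+p(i)\bigr).
\]
Thus $T_2$ is the number of entries in the arc matrices, and $\sum_i\alpha(i)^\theta\le T_\theta\le\mu d^\theta$ for $\theta\ge2$.
Apart from the terms for $B$ and $C$, the bound in \cite[Theorem~3.18]{MS26} is $O(nT_3)$.

\begin{lemma}\label{lem:reduce}
The Kalman-type decomposition can be computed by solving one generation problem for $V$ and one for its transpose, with $O(T_\omega+\Tio)$ further operations.
\end{lemma}
\begin{proof}
We have $\Wc=\caA\bigoplus_i\im B(i)$ and $\Wno^\perp=\caA^\top\bigoplus_i\im C(i)^\top$.
Bases of these images cost $O(T_\omega+\Tio)$.
The orthogonal complement, the adapted basis, and its inverse at $i$ cost $O(\alpha(i)^\omega)$.
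To change coordinates, concatenate $B(i)$ with the matrices of all arcs entering $i$ and multiply once on the left.
Then stack $C(i)$ with the matrices of all arcs leaving $i$ and multiply once on the right.
Summing over $i$ gives the bound.
\end{proof}

For comparison, we record what spinning gives on a network.

\begin{proposition}[cf.~\cite{Par84,Kie20}]\label{prop:spin}
The generation problem can be solved deterministically with $O(T_3)$ operations.
\end{proposition}
\begin{proof}
Keep an echelon basis at each vertex, starting from $U(i)$.
Multiply each basis vector at $i$ once by each $V(a)$ with $ta=i$, reduce the result against the basis at $ha$, and add it to that basis if it is nonzero.
The final spaces form a subrepresentation between $U$ and $\caA U$.
An arc $a$ is used at most $\alpha(ta)$ times, at cost $O(\alpha(ha)\alpha(ta)+\alpha(ha)^2)$ each time.
\end{proof}

\subsection{Separator trees and sweeps}\label{subsec:tree}

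\begin{definition}[Separator tree]\label{def:tree}
A \emph{separator tree} of $Q$ is a rooted tree with ordered children in which each node $x$ has a \emph{bag} $P_x\subseteq Q_0$.
The bags are disjoint, cover $Q_0$, and may be empty.
The \emph{region} $R_x$ is the union of the bags in the subtree of $x$, and it must be nonempty.
If $y$ precedes its sibling $y'$, then no arc may go from $R_{y'}$ to $R_y$.
The \emph{width} is $w=\max_x\alpha(P_x)$, and the \emph{depth} $\delta$ is the largest number of nodes on a path from the root to a leaf.
\end{definition}

We have $w\ge d$ and $\sum_x\alpha(R_x)\le\delta n$.
An arc \emph{belongs to} the lowest node $x$ whose region contains both of its ends.
It is \emph{vertical} if it has an end in $P_x$, and \emph{horizontal} otherwise.
A horizontal arc goes from the region of a child of $x$ to the region of a later child.
Let $h$ be the number of horizontal arcs.
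Let $J_x$ be the set of vertical arcs belonging to $x$.
For a child $y$ of $x$, let $K_y$ be the set of horizontal arcs that belong to $x$ and enter $R_y$.

If $x$ has children $y_1,\dots,y_r$, its \emph{schedule} is the sequence of arc sets defined recursively by concatenation:
\begin{equation}\label{eq:schedule}
\Sigma_x=(J_x,\ J_x,\ K_{y_1},\ \Sigma_{y_1},\ \dots,\ K_{y_r},\ \Sigma_{y_r}).
\end{equation}
Write the schedule of the root as $(H_1,\dots,H_q)$, and call its terms \emph{stages}.
Every arc occurs in some stage, and $q\le3\delta\nu$.
A \emph{sweep} updates a graded subspace $W$ by $W\leftarrow\caL(H_j)W$ for $j=1,\dots,q$.
It therefore replaces $W$ by $\caS W$, where
\[
\caS=\caL(H_q)\cdots\caL(H_1)
\]
is the \emph{sweep space}.
We define $\caS_x$ from $\Sigma_x$ in the same way.

The space $\caS$ is spanned by the $e_i$ and the products $V(a_l)\cdots V(a_1)$ whose arcs are taken from distinct stages in increasing order.
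Take a variable $\xi_{j,a}$ for each $j$ and each $a\in H_j$, and put
\begin{equation}\label{eq:G}
G(\xi)=\Bigl(I+\sum_{a\in H_q}\xi_{q,a}V(a)\Bigr)\cdots\Bigl(I+\sum_{a\in H_1}\xi_{1,a}V(a)\Bigr).
\end{equation}
This polynomial has degree at most $q$, and its coefficients are $I$ and the products just described.
Let $\caG$ be the span of its values, which equals the span of its coefficients, and let $\caD=\spn\{e_i\mid i\in Q_0\}$.
Each product of arc matrices has at most one nonzero block, so $\caS=\caD\caG=\caG\caD$. Consequently,
\begin{equation}\label{eq:SG}
\caS^t=\caD\caG^t\qquad(t\ge1).
\end{equation}

\subsection{Shortcuts and rank concentration}\label{subsec:shortcut}
A \emph{shortcut} is a new arc, in either direction, between a vertex of $P_x$ and a vertex of $R_x$ for some $x$, whose matrix lies in $\caA$.
It is vertical and joins the set $J_x$.
Adding shortcuts changes neither $\caA$, nor the separator tree, nor $h$ and $q$.
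It can only enlarge the sweep spaces.

The product $G(\xi)G(\xi')$ is in general a dense $n\times n$ matrix.
The next lemma places it in the sweep space without ever forming it.

\begin{lemma}\label{lem:shortcut}
Let $s$ be the number of entries in the current arc matrices.
For any values $\xi,\xi'$, one can compute shortcuts with $O(\delta nw)$ entries in total, after whose addition the sweep space contains $G(\xi)G(\xi')$.
The computation takes
\[
O\bigl(s+\delta^2nw^{\omega-1}+\delta hwd^{\omega-1}\bigr)
\]
operations.
\end{lemma}
\begin{proof}
For a node $x$, let $G_x$ be the product of the factors of $G(\xi)$ that come from $\Sigma_x$, restricted to $\bigoplus_{i\in R_x}V(i)$.
Primes denote the same objects for $\xi'$.
While we work at $x$, the symbol $I$ denotes the identity of this space.
By \eqref{eq:schedule},
\[
G_x=F(I+X_2)(I+X_1),
\]
where $X_1,X_2$ are combinations of arcs in $J_x$ and $F$ is the product of the remaining factors.

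We first define the shortcuts at $x$.
In $G_xG_x'$, replace the four factors of the form $I+X$ by $I$, one at a time.
This writes $G_xG'_x-FF'$ as a sum of four terms $L_1XL_2$, where $X\in\{X_1,X_2,X'_1,X'_2\}$ and $L_1,L_2$ are products of some of the other factors.
Put $E=\sum_{i\in P_x}e_i$.
Every arc of $J_x$ has an end in $P_x$, so $(I-E)X(I-E)=0$. Therefore
\begin{equation}\label{eq:factor}
L_1XL_2=(L_1E)(EXL_2)+\bigl(L_1(I-E)XE\bigr)(EL_2).
\end{equation}
The four parenthesized factors lie in $\caA$, and each is supported either on the columns of $P_x$ or on its rows.
Add each block of each factor in those columns or rows as a shortcut.
These blocks have $O(w\,\alpha(R_x))$ entries, which sums to $O(\delta nw)$ over all nodes.

Let $\caS_x^+$ be the sweep space of $\Sigma_x$ after the shortcuts of all nodes have been added.
We prove $G_xG_x'\in\caS_x^+$ by induction from the leaves; at the root, this is the assertion.
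The stage $J_x$ occurs twice in succession, so \eqref{eq:factor} gives $G_xG'_x-FF'\in\caS_x^+$.
It remains to treat $FF'$.

The matrix $F$ is the direct sum of the identity on the bag $P_x$ and a block lower triangular matrix indexed by the children $y_1,\dots,y_r$.
Let $Y_{t,u}$ be the block from $R_{y_u}$ to $R_{y_t}$ in the factor of the stage $K_{y_t}$, where $u<t$.
Applying the factors of $F$ in order shows that its $(t,u)$ block is
\[
\sum_{u=t_0<t_1<\dots<t_l=t}G_{y_{t_l}}Y_{t_l,t_{l-1}}G_{y_{t_{l-1}}}\cdots Y_{t_1,t_0}G_{y_{t_0}}.
\]
In $FF'$, a chain for $F'$ ends at the child where a chain for $F$ starts, so the two join into one increasing chain.
Hence $FF'-E$ is a sum of products
\[
Z_l\widetilde Y_lZ_{l-1}\cdots\widetilde Y_1Z_0\qquad(t_0<\dots<t_l),
\]
where $\widetilde Y_j\in\caL(K_{y_{t_j}})$ and $Z_j\in\{G_y,\,G'_y,\,G_yG'_y\}$ for $y=y_{t_j}$.
The first two possibilities for $Z_j$ lie in $\caS_y\subseteq\caS_y^+$, and the third lies in $\caS^+_y$ by induction.
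The factors occur in the order prescribed by \eqref{eq:schedule}, and every skipped stage can contribute the identity.
Thus each product lies in $\caS_x^+$, as does $E$.
This completes the induction.

Finally, we count operations.
Form the linear combinations in \eqref{eq:G} once, at cost $O(s+\delta nw)$.
For a stage $J_y$, store the combination $X$ as two dense matrices, consisting of its rows in $P_y$ and the rest of its columns in $P_y$.
Each factor in \eqref{eq:factor} is obtained from a matrix with at most $w$ columns, or at most $w$ rows, by applying stage factors of $G_x$ and $G_x'$ in place, each at most once.

A factor of a stage $J_y$ costs $O(\alpha(R_y)w^{\omega-1})$.
Indeed, if $\alpha(R_y)\ge w$, we cut the matrices into $w\times w$ blocks; otherwise the cost is $O(w\,\alpha(R_y)^{\omega-1})$, which is no larger.
A horizontal arc costs $O(wd^{\omega-1})$, since $w\ge d$.
Each stage lies in the schedules of at most $\delta$ nodes, and $\sum_y\alpha(R_y)\le\delta n$.
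The bound follows.
\end{proof}

A few products $G(\xi)G(\xi')$ need not span $\caG^2$.
The following lemma shows that random ones nevertheless suffice for most positions of a long product.

\begin{lemma}[Rank concentration; cf.~\cite{ASS13,FSS13,AFGS17}]\label{lem:conc}
Let $\caR$ be a space of dimension $r\ge1$ of polynomials over $\F$ in $k$ groups of variables, of degree at most $b$ in each group.
Choose every coordinate of $\eta=(\eta_1,\dots,\eta_k)$ independently and uniformly from a finite set $\Omega\subset\F$.
With probability at least $1-kbr/|\Omega|$, every nonzero $g\in\caR$ is nonzero at some point that differs from $\eta$ in at most $\log_2r$ groups.
\end{lemma}
\begin{proof}
We use induction on $k$; the case $k=0$ is clear.
Let $\rho_u$ be the linear map on $\caR$ that substitutes $u$ for the first group, and let $r_1=\max_u\rank\rho_u$.
Some $r_1\times r_1$ minor of the matrix of $\rho_u$ is a nonzero polynomial in $u$ of degree at most $br$.
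By the Schwartz--Zippel lemma, $\rank\rho_{\eta_1}=r_1$ except with probability at most $br/|\Omega|$.

Fix such a value $u_1=\eta_1$, and choose $u_2,\dots,u_l$ so that the maps $\rho_{u_1},\dots,\rho_{u_l}$ have zero common kernel.
Put
\[
\caR_t=\rho_{u_t}\Bigl(\bigcap_{j<t}\ker\rho_{u_j}\Bigr),\qquad r_t=\dim\caR_t,
\]
where the empty intersection is $\caR$.
Then $\sum_tr_t=r$.
For $t\ge2$, we have $r_t\le r_1$ and $r_1+r_t\le r$, so $r_t\le r/2$.
These spaces do not depend on $\eta_2,\dots,\eta_k$.
By induction, the conclusion holds for all nonzero $\caR_t$ except with probability at most $(k-1)br/|\Omega|$.

Given $g\ne0$, take the first $t$ with $\rho_{u_t}g\ne0$.
This member of $\caR_t$ is nonzero at a point differing from $(\eta_2,\dots,\eta_k)$ in at most $\log_2r_t$ groups.
The first group adds a difference only if $t\ge2$, and then $1+\log_2r_t\le\log_2r$.
\end{proof}

\subsection{An algorithm for networks of small width}\label{subsec:alg}
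Put $\lambda=\lceil\log_2(2n^2)\rceil$ and $\Omega=\{1,2,\dots,12q\lambda^2n^3\}$.
Algorithm~\ref{alg:gen} first adds shortcuts in $3\lambda$ phases, which do not depend on $U$, and then sweeps until nothing changes.

\begin{algorithm}
\caption{Computing $\caA U$ from a separator tree}\label{alg:gen}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,3\lambda$}
\STATE Let $G$ be given by \eqref{eq:G} for the current arcs.
\STATE Draw $2\lambda$ pairs $(\xi,\xi')$ with independent uniform coordinates in $\Omega$.
\STATE Compute the shortcuts of Lemma~\ref{lem:shortcut} for each pair, and then add all of them.
\ENDFOR
\STATE Starting from $W=U$, repeat sweeps until a whole sweep leaves $\dim W$ unchanged.
\RETURN $W$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:gen} always returns $\caA U$.
With probability at least $1-1/n$, its final sweep space satisfies $\caS^{9\lambda}=\caA$.
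Its expected cost is $O(\delta^2\Gamma\log^4n)$, where
\begin{equation}\label{eq:Gamma}
\Gamma=T_\omega+nw^{\omega-1}+hwd^{\omega-1}.
\end{equation}
\end{lemma}
\begin{proof}
All shortcuts lie in $\caA$, so $U\le W\le\caA U$ throughout.
The algorithm stops after at most $n+1$ sweeps, and $W$ is then invariant under every arc.
Hence $W=\caA U$.

Consider one phase, with sweep spaces $\caS$ before it and $\caS^+$ after it.
For $\zeta=(\xi,\xi')$, write $f(\zeta)=G(\xi)G(\xi')$, and let $\eta_1,\dots,\eta_{2\lambda}$ be the sampled pairs.
The values of $f(\zeta_1)\cdots f(\zeta_{2\lambda})$ span $\caG^{4\lambda}$.
Apply Lemma~\ref{lem:conc} to the span of the $n^2$ entries of this product, with $k=2\lambda$ and $b=2q$.
Except with probability at most $4q\lambda n^2/|\Omega|$, a linear functional that vanishes on the values having $\zeta_j\ne\eta_j$ for at most $\lambda$ indices vanishes on all values.
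In that event, those values span $\caG^{4\lambda}$.

Now $f(\eta_j)\in\caS^+$ by Lemma~\ref{lem:shortcut}, while $f(\zeta)\in(\caS^+)^2$ for every $\zeta$.
Each spanning value therefore lies in $(\caS^+)^{3\lambda}$, and \eqref{eq:SG} gives
\begin{equation}\label{eq:shorten}
\caS^{4\lambda}\subseteq(\caS^+)^{3\lambda}.
\end{equation}
By the choice of $\Omega$, this holds in all phases with probability at least $1-1/n$.

Suppose that it does.
If $\caS^{u\lambda}=\caA$ for a positive integer $u$, then \eqref{eq:shorten} yields $(\caS^+)^{u'\lambda}=\caA$ for $u'=3\lceil u/4\rceil$, and $u'-9\le\frac34(u-9)$.
By \eqref{eq:length}, we may start from $u=n^2$.
Since $(3/4)^{3\lambda}n^2<2^{-\lambda}n^2<1$, we end with $u\le9$.
This proves the second assertion.
The expected number of sweeps is thus at most $9\lambda+1+(n+1)/n=O(\lambda)$.

Lemma~\ref{lem:shortcut} is used $6\lambda^2$ times, so all shortcuts together have $O(\delta nw\lambda^2)$ entries.
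The phases therefore cost
\[
O\bigl(\lambda^2(T_2+\delta nw\lambda^2+\delta^2nw^{\omega-1}+\delta hwd^{\omega-1})\bigr)=O(\delta^2\Gamma\lambda^4).
\]
In a sweep, each horizontal arc costs $O(d^\omega)$.
For a stage $J_x$, stack the matrices of the arcs with a common tail $i$ and multiply by a basis of $W(i)$.
Then compute one column rank profile at each head.
This costs
\[
O\Bigl(\sum_{i\in R_x}\alpha(i)^\omega+\sum_{a\in J_x}\alpha(ha)\alpha(ta)\max\{\alpha(ha),\alpha(ta)\}^{\omega-2}\Bigr).
\]
Using $d\le w$, we find that one sweep costs $O(T_\omega+hd^\omega+\delta\lambda^2nw^{\omega-1})$.
Multiplying by the expected number of sweeps stays within the claimed bound.
\end{proof}

Reversing the order of all children gives a separator tree of the transposed quiver with the same parameters.
Lemmas~\ref{lem:reduce} and~\ref{lem:alg} thus prove our first theorem.

\begin{theorem}\label{thm:width}
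Suppose that a networked LTI system is given with a separator tree of width $w$ and depth $\delta$ that has $h$ horizontal arcs.
A Las Vegas algorithm computes $\Wc$, $\Wno$, and the Kalman-type decomposition with
\[
O\Bigl(\delta^2\bigl(T_\omega+nw^{\omega-1}+hwd^{\omega-1}\bigr)\log^4n+\Tio\Bigr)
\]
expected arithmetic operations.
\end{theorem}

\begin{corollary}\label{cor:tw}
\quad
\begin{enumerate}
\item Suppose that the underlying undirected graph of each strongly connected component of $N$ has treewidth bounded by a constant.
Then the Kalman-type decomposition can be computed with $O(\mu d^\omega\log^6n+\Tio)$ expected operations, and no tree needs to be supplied.
\item If $N$ has directed treewidth less than $k$, then it has a separator tree of depth at most $1+\log_2\nu$ whose bags have at most $k$ vertices.
Given such a tree, the Kalman-type decomposition can be computed with $O((k\mu+k^{\omega-1}\nu)d^\omega\log^6n+\Tio)$ expected operations.
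\end{enumerate}
\end{corollary}
\begin{proof}
For (1), give the root an empty bag, and take the strongly connected components in topological order as the regions of its children.
In each region, Bodlaender's algorithm~\cite{Bod96} finds a tree decomposition of bounded width in linear time.
One of its bags, also found in linear time, leaves connected components with at most half of the vertices each.
Use it as the bag of the region and recurse on these components.
This takes $O(\mu\log\nu)$ time and gives $w=O(d)$ and $\delta=O(\log\nu)$.

For (2), recall that a \emph{haven of order $k+1$} assigns to each set $Z$ of at most $k$ vertices a strongly connected component $\beta(Z)$ of $N-Z$, with $\beta(Z)\subseteq\beta(Z')$ whenever $Z'\subseteq Z$.
A digraph with such a haven has directed treewidth at least $k$~\cite{JRST01}.
Let $R$ be a nonempty vertex set.
If every such $N-Z$ had a strongly connected component containing more than half of $R$, these components would form a haven.
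So some $Z$ leaves no such component.
Give the region $R$ the bag $Z\cap R$, and recurse on the strongly connected components of $N[R\setminus Z]$ in topological order.
Each has at most $|R|/2$ vertices, so starting from $R=N_0$ gives the required tree.

In both cases, apply Theorem~\ref{thm:width} with $h\le\mu$ and $n\le\nu d$; in (2), use $w\le kd$.
\end{proof}

\begin{remark}
The tree in (2) depends only on the topology, and exhaustive search finds it in polynomial time for fixed $k$.
This search is not included in the bound.
At the other extreme, a tree with a single bag ignores the topology and makes $\Gamma$ at least $n^\omega$.
We use that case only as a subroutine, for quivers with one vertex.
\end{remark}

\subsection{An algorithm for self-adjoint networks}\label{subsec:sa}
We now allow any topology and work over $\R$.

\begin{definition}[Self-adjoint network]
A real representation, or the corresponding networked LTI system, is \emph{self-adjoint} if $\caA^\top=\caA$.
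\end{definition}

The definition places no condition on $B$ or $C$.
It holds if every $A(i)$ is normal and every link $a$ has a reverse link carrying a nonzero multiple of $V(a)^\top$, because the transpose of a real normal matrix is a real polynomial in that matrix.

To avoid square roots, we store a positive definite Gram matrix at each vertex, initially the identity, and update it under changes of basis.
Different vertices are mutually orthogonal.
Adjoints $X^*$, Moore--Penrose inverses $X^\dagger$, and orthogonal projections $\pi_Z$ refer to this inner product, and self-adjointness means $\caA^*=\caA$.
Each of these objects costs $O(D^\omega)$ in dimension at most $D$.
For $Z\le V(i)$, the symbol $Z^\perp$ denotes the orthogonal complement within $V(i)$.

Call $Z\le V(i)$ \emph{admissible} if $\pi_Z\in\caA$.
Both $0$ and $V(i)$ are admissible.

\begin{lemma}\label{lem:adm}
Suppose that $\caA^*=\caA$.
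Then $X^\dagger\in\caA$ for all $X\in\caA$.
Admissible subspaces are closed under orthogonal complements, under sums at a common vertex, and under images and preimages by maps $V(i)\to V(j)$ in $\caA$.
\end{lemma}
\begin{proof}
We have $X^\dagger=\varphi(X^*X)X^*$ for any real polynomial $\varphi$ that inverts the nonzero eigenvalues of $X^*X$.
Hence $X^\dagger$ and $\pi_{\im X}=XX^\dagger$ lie in $\caA$.
The rest follows from $\pi_{Z^\perp}=e_i-\pi_Z$ and the identities
\[
Z+Z'=\im(\pi_Z+\pi_{Z'}),\qquad XZ=\im(X\pi_Z),\qquad X^{-1}(Z)=(X^*Z^\perp)^\perp.\qedhere
\]
\end{proof}

To \emph{split} a vertex $i$ along an admissible subspace $Z$, replace it by two vertices with spaces $Z$ and $Z^\perp$.
Replace each incident arc by its blocks, and replace $U(i)$ by its two projections.
Since $\pi_Z\in\caA$, this changes neither $\caA$ nor $\caA U$.
It also preserves the number of entries in the arc matrices, and each new vertex has a loop.

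\begin{lemma}\label{lem:round}
Consider a self-adjoint generation problem with $s$ entries in its arc matrices and all dimensions at most $D$, where $D\ge1$.
It reduces to a self-adjoint generation problem with at most $s$ entries and all dimensions at most $4D/5$.
The reduction and the recovery of the answer take $O(sD^{\omega-2}\log^4D)$ expected operations.
\end{lemma}
\begin{proof}
Call a vertex \emph{large} if its dimension exceeds $4D/5$, and an arc \emph{heavy} if its rank exceeds $4D/5$.
Both ends of a heavy arc are large.
Call an admissible subspace $Z$ \emph{balanced} if $Z$ and $Z^\perp$ both have dimension at most $4D/5$.
This is automatic when $D/5\le\dim Z\le4D/5$.
A \emph{cluster} is a connected component of the undirected graph formed by the large vertices and the heavy arcs.
For each cluster $K$, we either find balanced subspaces at all its vertices or solve the problem on a direct summand that takes up most of each of its vertex spaces.

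\emph{[Transport to a root]}
Take a spanning tree of heavy arcs in $K$, rooted at $r$.
For a vertex $i$ with parent $j$, let $X_i\colon V(i)\to V(j)$ be the matrix of the tree arc or its adjoint, according to the direction of the arc.
Put $\Phi_r=e_r$ and $\Phi_i=\Phi_jX_i$.
These maps lie in $\caA$, and Sylvester's inequality gives $\rank\Phi_i>\rank\Phi_j-D/5$.
If some $\Phi_i$ has rank at most $4D/5$, take such an $i$ closest to $r$.
Then $\im\Phi_i$ has dimension in $(3D/5,4D/5]$ and is balanced.

Otherwise, $\dim\ker\Phi_i<D/5$ for all $i\in K$.
Call an arc \emph{inner} if both ends lie in $K$, and \emph{entering} if only its head does.
For an inner arc $a$, define the operator
\[
M_a=\Phi_{ha}V(a)\Phi_{ta}^\dagger\in\caA
\]
on $V(r)$.
Let $Z\le V(r)$ be the smallest subspace that is invariant under all $M_a$ and contains
\begin{equation}\label{eq:seeds}
\Phi_{ha}V(a)\ker\Phi_{ta}\quad(a\text{ inner}),\qquad
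\im\bigl(\Phi_{ha}V(a)\bigr)\quad(a\text{ entering}).
\end{equation}
The spaces in \eqref{eq:seeds} are admissible.
They have dimension at most $4D/5$, because entering arcs are not heavy.

We build $Z$ one summand at a time.
First add up the spaces in \eqref{eq:seeds}.
Then run Algorithm~\ref{alg:gen} on the one-vertex quiver with loops $M_a$, but process the loops and shortcuts of each stage one by one, each time adding the image of the current subspace.
This only enlarges the result of a sweep, and the subspace stays inside $Z$, so the bound on the expected number of sweeps remains valid.
All summands and partial sums are admissible by Lemma~\ref{lem:adm}.

Stop as soon as a partial sum has dimension at least $D/5$.
Every summand so far has dimension at most $4D/5$.
If the sum has dimension at most $4D/5$, it is balanced.
If not, the last summand has dimension greater than $3D/5$ and is balanced.
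Thus we either find a balanced subspace at $r$, or compute $Z$ and have $\dim Z<D/5$.

\emph{[Case 1: a balanced subspace at $r$ has been found]}
We pass it down the tree.
Suppose that the parent $j$ of $i$ has a balanced subspace.
The larger of this subspace and its orthogonal complement has dimension in $(2D/5,4D/5]$.
Since $\dim\ker X_i^*<D/5$, its image under $X_i^*$ has dimension in $(D/5,4D/5]$ and is balanced at $i$.

\emph{[Case 2: $\dim Z<D/5$ and $\dim\ker\Phi_i<D/5$ for all $i\in K$]}
For a subspace $Z'$ with $Z\le Z'\le V(r)$ that is invariant under all $M_a$, define
\[
Y_{Z'}(i)=\Phi_i^{-1}(Z')\quad(i\in K),\qquad Y_{Z'}(i)=V(i)\quad(i\notin K).
\]
This is a subrepresentation.
Arcs with head outside $K$ impose no condition, and entering arcs are covered by \eqref{eq:seeds}.
For an inner arc $a$ and $v\in Y_{Z'}(ta)$, write $v=\Phi_{ta}^\dagger\Phi_{ta}v+v_0$ with $v_0\in\ker\Phi_{ta}$. Then
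\[
\Phi_{ha}V(a)v=M_a\Phi_{ta}v+\Phi_{ha}V(a)v_0\in Z'.
\]

Put $Y=Y_Z$ and $W=\caA U$.
For $i\in K$, we have $\dim Y(i)<2D/5$.
Each $Y(i)$ is admissible, so $\pi_Y\in\caA$.
Since $\caA^*=\caA$, the complement $Y^\perp=\bigoplus_iY(i)^\perp$ is also a subrepresentation, and $\pi_Y$ commutes with $\caA$.
It follows that
\begin{equation}\label{eq:direct}
W=\caA(\pi_YU)\ \oplus\ \bigl((W+Y)\cap Y^\perp\bigr).
\end{equation}

We compute the second summand.
Let $Z'$ be the closure of $Z+\sum_{i\in K}\Phi_iU(i)$ under the $M_a$, found by another one-vertex run of Algorithm~\ref{alg:gen}.
We claim that $W+Y=Y_{Z'}$.
The subrepresentation $Y_{Z'}$ contains $U$ and $Y$, which gives one inclusion.
Conversely, $W+Y$ is invariant under $\Phi_i$ and $M_a$, and $Y(r)=Z$, so $(W+Y)(r)$ contains $Z'$.
Every $v\in Y_{Z'}(i)$ with $i\in K$ lies in $\Phi_i^\dagger Z'+\ker\Phi_i$.
As $\Phi_i^\dagger\in\caA$ and $\ker\Phi_i\le Y(i)$, we get $v\in(W+Y)(i)$, proving the claim.
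What remains of \eqref{eq:direct} is a generation problem inside $Y$.

\emph{[The reduced instance]}
Carry out the above for all clusters in the given representation.
In Case~1, split each vertex of the cluster along its balanced subspace.
In Case~2, split each vertex $i$ of the cluster along $Y(i)$ and delete the part $Y(i)^\perp$.
The deleted summands of different clusters have disjoint supports, so \eqref{eq:direct} applies to them successively.
The remaining algebra is the restriction of $\caA$ to an orthogonal direct summand, and it is closed under adjoints.
All remaining dimensions are at most $4D/5$, and the number of entries has not increased.
To recover $W$, add the summands already computed and undo the changes of basis.

\emph{[Cost]}
Every arc between large vertices has $\Theta(D^2)$ entries, and every large vertex has a loop.
Hence there are $O(s/D^2)$ such arcs and vertices.
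The ranks, the maps $\Phi_i$ and $M_a$, and the subspace computations at the large vertices cost $O(D^\omega)$ for each of them.
For a cluster with $l$ inner arcs, the one-vertex runs cost $O(lD^\omega\log^4D)$ in expectation by Lemma~\ref{lem:alg}.
This also covers the modified sweeps, each of which has $O(l+\log^2D)$ steps of cost $O(D^\omega)$.

Arcs with exactly one large end are handled in batches.
At each large vertex, concatenate or stack their matrices before multiplying by $\Phi_i$ or by a change of basis.
One column rank profile per cluster gives the dimensions of all partial sums of \eqref{eq:seeds}.
An arc whose other end has dimension $c$ has $\Theta(cD)$ entries and contributes $O(cD^{\omega-1})$ to these computations.
Together with $O(s)$ for bookkeeping, the total is $O(sD^{\omega-2}\log^4D)$.
\end{proof}

\begin{theorem}\label{thm:sa}
For a self-adjoint networked LTI system on an arbitrary network, a Las Vegas algorithm computes $\Wc$, $\Wno$, and the Kalman-type decomposition with
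\[
O\bigl(T_2d^{\omega-2}\log^4d+\Tio\bigr)=O\bigl(\mu d^\omega\log^4d+\Tio\bigr)
\]
expected arithmetic operations.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:round} with $D=(4/5)^td$ for $t=0,1,\dots$ as long as $D\ge1$.
At the end, all dimensions are less than one, so no vertex remains.
We have $s\le T_2$ in every round, and the numbers $D^{\omega-2}$ form a geometric series with sum $O(d^{\omega-2})$.
This solves the generation problem within the stated bound.
The transposed representation is also self-adjoint, and $T_\omega\le T_2d^{\omega-2}$.
Lemma~\ref{lem:reduce} finishes the proof.
\end{proof}

\begin{remark}
The generation problem can be solved one strongly connected component at a time, in topological order, at an additional cost of $O(T_\omega)$.
Each component may therefore use whichever of the algorithms applies to it.
The bounds also hold for network-respecting target controllability, which asks whether $\Wc(i)=V(i)$ at every target vertex~\cite[Section~3.6]{MS26}, and for its dual.
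\end{remark}

\section{On semistability in arbitrary quivers}\label{sec:ss}
In this section, $Q$ is any quiver, and running times count bit operations.
Matrix entries are rational if $\F=\R$ and Gaussian rational if $\F=\C$.
The input size includes the total dimension $n$.

We also allow a set $M\subseteq Q_0$ of marked vertices, with $\sigma$ supported on $M$.
By Bader's criterion~\cite{Bad08}, as stated in \cite[Lemma~3.1]{MS26}, semistability for the marked quiver is equivalent to two conditions:
\begin{enumerate}
\item[(i)] every subrepresentation $W$ that is zero outside $M$ has $\sigma(\dimv W)\le0$;
\item[(ii)] every subrepresentation $W$ that equals $V$ outside $M$ has $\sigma(\dimv W)\le\sigma(\dimv V)$.
\end{enumerate}

\begin{theorem}\label{thm:ss}
Let $V$ be a representation of an arbitrary quiver, with entries as above, and let $\sigma$ be any integer weight.
A deterministic algorithm finds a subrepresentation $W$ over $\F$ that maximizes $\sigma(\dimv W)$, and decides $\sigma$-semistability, in time polynomial in the input size and $\max_i|\sigma(i)|$.
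Semistability for marked quivers is decidable within the same kind of bound.
\end{theorem}

We use the following result of Iwamasa, Oki, and Soma~\cite[Theorem~1.4]{IOS25}.
For an \emph{acyclic} quiver, the inclusion-wise minimum maximizer among complex subrepresentations can be found deterministically in time polynomial in the input size and $\max_i|\sigma(i)|$.
Here it is immaterial whether the total weight is zero, since an isolated one-dimensional vertex can absorb it.

The reduction in \cite[Lemma~4.2]{MS26} replaces each loop by its powers.
We unroll the whole quiver instead, and put the positive and negative weights at opposite ends.
Let $\tilde Q$ have the vertices $(i,t)$ for $i\in Q_0$ and $0\le t\le n$, with $\tilde V(i,t)=V(i)$.
For $1\le t\le n$, add an identity arc $(i,t-1)\to(i,t)$ for each vertex $i$, and an arc $(ta,t-1)\to(ha,t)$ carrying $V(a)$ for each $a\in Q_1$.
This quiver is acyclic. Set
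\[
\tilde\sigma(i,0)=\max\{\sigma(i),0\},\qquad
\tilde\sigma(i,n)=\min\{\sigma(i),0\},\qquad
\tilde\sigma(i,t)=0\quad(0<t<n).
\]
For a subrepresentation $\tilde W$ of $\tilde V$, write $\tilde W_t=\bigoplus_i\tilde W(i,t)\le\F^n$.

\begin{lemma}\label{lem:unroll}
The maximum weights of subrepresentations of $(V,\sigma)$ and of $(\tilde V,\tilde\sigma)$ are equal.
If $\tilde W$ is a maximizer for $\tilde V$, then $\caA\tilde W_0$ is a maximizer for $V$.
\end{lemma}
\begin{proof}
Copying a subrepresentation of $V$ into every layer gives a subrepresentation of $\tilde V$ with the same weight.
Conversely, let $\tilde W$ be a subrepresentation of $\tilde V$ and put $W=\caA\tilde W_0$.
We have $\caL(Q_1)\tilde W_{t-1}\le\tilde W_t$ for each $t$, so \eqref{eq:length} gives
\[
\tilde W_0\le W\le\tilde W_n.
\]
Use the first inclusion at the vertices of positive weight and the second at those of negative weight.
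This yields $\sigma(\dimv W)\ge\tilde\sigma(\dimv\tilde W)$, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
Compute the minimum maximizer $\tilde W$ for $(\tilde V,\tilde\sigma)$ by \cite{IOS25}.
If $V$ is real, uniqueness shows that $\tilde W$ is invariant under complex conjugation.
Its reduced echelon bases are then real, and they define a maximizer among real subrepresentations.

Compute $W=\caL(Q_1)^n\tilde W_0$ in $n$ steps, selecting at each step a basis from the old vectors and their images.
Every retained vector is an initial basis vector multiplied by at most $n$ input matrices, so all bit lengths are polynomial.
By Lemma~\ref{lem:unroll}, $W$ is a maximizer.
By King's criterion, $V$ is $\sigma$-semistable exactly when $\sigma(\dimv V)=\sigma(\dimv W)=0$.

For a marked quiver, put $c=1+\sum_{i\in M}|\sigma(i)|\alpha(i)$.
This exceeds the difference between the $\sigma$-weights of any two subrepresentations.
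If the unmarked vertices receive weight $-c$, every maximizer is zero on them, so (i) holds exactly when the maximum is zero.
If they receive weight $c$, every maximizer equals $V$ on them, so (ii) holds exactly when $V$ is a maximizer.
Since $c\le1+n\max_i|\sigma(i)|$, both tests run within the claimed bound.
\end{proof}

\end{document}
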